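\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,times}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Bounds on the Number of Support Vectors\\ for the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how the number of support vectors of a Gaussian support vector machine depends on the sample size $n$ and the bandwidth $\sigma$ when the data are noiseless. For samples from a density bounded above and below on an interval, the hard-margin one-class machine has on average $\Theta\big(\min\{n/\log(2+n\sigma),\,\sigma^{-4/3}\}\big)$ support vectors, uniformly in $n$ and in small $\sigma$. This also gives the exact order of its false-alarm probability. The same count holds for binary classification of two separated intervals. In dimension $d$ we prove a lower bound of order $\min\{n/\log(2+n\sigma^d),\,\sigma^{-4d/3}\}$. Its first term is sharp up to iterated logarithms, and its second is attained by fine grids.
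\end{abstract}

\section{Introduction}

Support vector machines (SVMs, \cite{CV95}) predict with a combination of kernel functions centred at some of the training points, the \emph{support vectors}. The one-class machine \cite{SPS01}, also known as support vector data description \cite{TD99}, is a standard method for novelty detection and underlies support vector clustering \cite{BHSV01}. The number of support vectors is the cost of storing and evaluating the predictor. For the hard-margin one-class machine it also determines the probability of a false alarm, and \cite{TD99} propose to tune the bandwidth by monitoring it. It is therefore a basic question how this number depends on the sample size $n$ and the bandwidth $\sigma$. Under label noise, a positive fraction of the sample is needed \cite{Ste03}. Without noise, the order of magnitude has to our knowledge remained open, even for the Gaussian kernel on an interval.

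\paragraph{Contributions.} About $\sigma^{-d}$ kernel bumps cover the unit cube of $\R^d$, so one might expect $\min\{n,\sigma^{-d}\}$ support vectors. We show that there are many more.

\begin{itemize}
\item In dimension one, the expected number is of exact order $\min\{n/\log(2+n\sigma),\sigma^{-4/3}\}$ for all $n$ and all small $\sigma$. The sampling density need not be smooth.

\item In dimension $d$, it is at least of order $\min\{n/\log(2+n\sigma^d),\sigma^{-4d/3}\}$. When the first term is the smaller one, we match this bound up to a power of $\log\log(n\sigma^d)$.

\item We deduce the corresponding bounds on the false-alarm probability. Over a polynomially long range of sample sizes, it decreases only logarithmically. The lower bound and the one-dimensional upper bound on the number of support vectors also hold for the binary SVM with separated classes.
\end{itemize}

\paragraph{Related works.} Steinwart \cite{Ste03,Ste04} related the limiting fraction of support vectors to the Bayes risk. These results give no rate when the Bayes risk vanishes. The articles \cite{HMX21,ASH21} describe high-dimensional regimes in which every point is a support vector, and \cite{VV06} studies soft-margin one-class machines with shrinking bandwidth as density estimators. Core sets \cite{BC03} give sparse approximate solutions, but do not bound the support of the exact solution.

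If the sample is replaced by a whole interval, the dual of the one-class problem asks for a measure of minimal Gaussian energy, which has finite support \cite{CS18}. The closest quantitative results concern another optimization problem over an interval: the capacity of the Gaussian channel with inputs in $[-A,A]$. There, counting zeros gives $O(A^2)$ atoms \cite{DYPS20}; see \cite{PW20} for the same method in maximum likelihood estimation. The order $A^{4/3}$ was predicted in \cite{MTAM18,AM19}. The lower bound was recently proved in \cite{FBD26}, and the exact asymptotics in \cite{Li26,ST26}. Our lower bound follows the scheme of \cite{WBD25,FBD26}: the optimal mixture is very flat, and a flat mixture needs many atoms (see also \cite{MWY24}).

Those arguments allow atoms anywhere in the interval, so that every interior atom is a double zero of the optimality condition. On a sample this is no longer true. Nor is the sample a negligible perturbation of the interval: the oscillations that select the support vectors have size $\exp(-c\sigma^{-2/3})$, whereas the spacing of the data is only polynomially small. Our main technical step is a comparison argument carried out on the sample itself.

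\section{Support Vector Machines}

Let $k_\sigma(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$ on $\R^d$, with reproducing kernel Hilbert space $H_\sigma$. Given a finite set $X\subset\R^d$, the hard-margin \emph{one-class SVM} is the function $f\in H_\sigma$ of least norm with $f\geq1$ on $X$. It raises an alarm at $x$ if $f(x)<1$. Equivalently, the feature vector of $x$ lies outside the smallest ball containing the feature vectors of $X$. The solution is characterized by the conditions
\begin{equation}\label{eq:kkt}
f=\sum_{x\in X}\alpha_xk_\sigma(x,\cdot),\qquad \alpha_x\geq0,\qquad f(x)\geq1,\qquad \alpha_x\big(f(x)-1\big)=0\qquad(x\in X).
\end{equation}
The Gram matrix is positive definite, so $\alpha$ is unique. The points with $\alpha_x>0$ are the support vectors, and we denote their number by $S(X)$.

Let $X_1,X_2,\dots$ be independent with density $p$. We write $f_n$ for the solution on the first $n$ points and $S_n$ for its number of support vectors. The \emph{false-alarm probability} is $\Err_n=\mathbb{P}(f_n(X_{n+1})<1)$. The classical leave-one-out bound, see \cite{Vap98}, is an identity here.

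\begin{proposition}\label{prop:loo}
We have $\Err_n=\E S_{n+1}/(n+1)$.
\end{proposition}
\begin{proof}
The solution of \eqref{eq:kkt} is unique. Hence $f_n(X_{n+1})\geq1$ if and only if $X_{n+1}$ has coefficient zero in $f_{n+1}$. The claim follows by exchangeability.
\end{proof}

For labelled data $X_+\cup X_-$, the hard-margin \emph{binary SVM} minimizes $\|g\|_{H_\sigma}$ over $g\in H_\sigma$ and $t\in\R$, subject to $\pm(g+t)\geq1$ on $X_\pm$. Its support vectors are the points with a nonzero coefficient in $g$. If one class is empty, there are none.

\section{Main Results}

We say that a density $p$ is \emph{nearly uniform} on a set if it vanishes outside the set and satisfies $0<p_0\leq p\leq p_1<\infty$ on it. Put
\begin{equation*}
\Lambda_d(n,\sigma)=\min\left\{\frac{n}{\log(2+n\sigma^d)},\ \sigma^{-4d/3}\right\}.
\end{equation*}
The positive constants $c$, $C$ and $\sigma_0$ depend only on $d$, $p_0$ and $p_1$, and may change from line to line. We write $A\asymp B$ for $cB\leq A\leq CB$. All statements are for $\sigma\leq\sigma_0$.

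\begin{theorem}\label{thm:line}
Let $p$ be nearly uniform on $[0,1]$. Then $\E S_n\asymp\Lambda_1(n,\sigma)$ for all $n\geq1$.
\end{theorem}

\begin{theorem}\label{thm:space}
Let $d\geq1$ and $p\geq p_0>0$ on $[0,1]^d$. Then, for all $n\geq1$,
\begin{equation}\label{eq:lower}
\E S_n\geq c\,\Lambda_d(n,\sigma).
\end{equation}
If $p$ is nearly uniform on $[0,1]^d$ and $16\leq n\sigma^d\leq\sigma^{-d}$, then
\begin{equation}\label{eq:upper_d}
\E S_n\leq C\,\frac{n\,\big(\log\log(n\sigma^d)\big)^{d+1}}{\log(n\sigma^d)}.
\end{equation}
\end{theorem}

Proposition~\ref{prop:loo} turns these theorems into learning curves.

\begin{corollary}\label{cor:alarm}
Under the assumption of Theorem~\ref{thm:line},
\begin{equation*}
\Err_n\asymp\min\left\{\frac1{\log(2+n\sigma)},\ \frac1{n\sigma^{4/3}}\right\}.
\end{equation*}
In every dimension, $\Err_n\geq c\Lambda_d(n,\sigma)/n$ whenever $p\geq p_0$ on $[0,1]^d$.
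\end{corollary}

In particular, a false-alarm probability $\alpha\leq c/\log(1/\sigma)$ requires at least $c\sigma^{-4d/3}/\alpha$ samples. On the line this order is also sufficient. The proofs have two further consequences.

\begin{corollary}\label{cor:binary}
Let $p$ be nearly uniform on the union of two disjoint closed unit cubes in $\R^d$, and label each point by the cube that contains it. For $n\geq2$, the binary SVM has on average at least $c\Lambda_d(n,\sigma)$ support vectors. If $d=1$, it has on average at most $C\Lambda_1(n,\sigma)$. Here the constants may also depend on the distance between the cubes.
\end{corollary}

\begin{corollary}\label{cor:grid}
Let $X\subset[0,1]$ be finite, and suppose that every component of $[0,1]\setminus X$ has length at most $\sigma^2$. Then the grid $X^d$ satisfies $S(X^d)\asymp\sigma^{-4d/3}$.
\end{corollary}

\begin{remark}
For random samples in dimension $d\geq2$, we do not prove an upper bound that is independent of $n$.
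\end{remark}

\section{Proofs}

We rescale space by $L=1/\sigma$, which is assumed large throughout. The cube becomes $[0,L]^d$, and $m=n/L^d$ is the number of samples per unit volume. Let $\varphi$ be the standard Gaussian density. For a finite measure $\mu\geq0$ we write $u=\varphi*\mu-1$.

For $\eps\leq1/2$, we call $\mu$ \emph{$\eps$-balanced on $X$} if
\begin{equation*}
\supp\mu\subset X,\qquad u\geq-\eps\ \text{ on }X,\qquad u\leq\eps\ \text{ on }\supp\mu.
\end{equation*}
By \eqref{eq:kkt}, the one-class SVM is $\varphi*\mu$ for the unique $0$-balanced measure. For any $\eps$-balanced measure, evaluating $u$ at an atom bounds the mass near that atom. Hence, for all $x,y\in\R^d$,
\begin{equation}\label{eq:mass}
\mu\big(B(x,1)\big)\leq C,\qquad |u(x+iy)|\leq Ce^{|y|^2/2}.
\end{equation}
All balls are open.

To cover the binary SVM as well, we prove \eqref{eq:lower} for any $\eps_L$-balanced measure on the sample, where $\eps_L=\exp(-L^{3/2})$. For the upper bound in Theorem~\ref{thm:line} we use one more property, which the one-class SVM has with $h=0$:
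\begin{itemize}
\item[(A)] There is a holomorphic function $h$ on $\{z\in\mathbb{C}:\dist(z,[0,L])<L^{3/4}\}$ with $|h|\leq\eps_L$ such that $u+h=0$ on $\supp\mu$.
\end{itemize}

\subsection{Holes in the Support}

A mixture whose support has a hole cannot be too close to a constant.

\begin{lemma}\label{lem:ripple}
Let $\mu$ satisfy \eqref{eq:mass}. If $r\geq1$ and $\mu(B(x,1/r))=0$, then $|u(y)|\geq e^{-Cr^2}$ for some $y$ with $|y-x|\leq Cr$.
\end{lemma}
\begin{proof}
We may take $x=0$. After increasing $r$ by a constant factor, we may also take $r$ large. Choose a real Schwartz function $\psi\ne0$ with compactly supported Fourier transform, dilated so that $G(x)=(1-|x|^2)\psi(x)^2$ has positive integral. Then $g(x)=G(rx)e^{-|x|^2/4}$ is nonpositive on $\supp\mu$, and $\int g\geq cr^{-d}$. A Gaussian integral gives
\begin{equation*}
e^{i\xi\cdot x-|x|^2/4}=2^{d/2}e^{|\xi|^2}\int\varphi(x-y)\,e^{2i\xi\cdot y-|y|^2/2}\,dy.
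\end{equation*}
The function $G(r\,\cdot)$ contains only frequencies $|\xi|\leq Cr$. So $g=\varphi*w$ with $|w(y)|\leq e^{Cr^2-|y|^2/2}$, and
\begin{equation*}
cr^{-d}\leq\int g\,dx-\int g\,d\mu=-\int wu\,dy\leq e^{Cr^2}\int|u(y)|e^{-|y|^2/2}\,dy.
\end{equation*}
Since $u$ is bounded, the region $|y|>C'r$ contributes at most half of the left-hand side once $C'$ is large. The claim follows.
\end{proof}

On the line, this limits the number of support vectors nearby. The argument is the zero count of \cite{DYPS20,PW20}, applied locally.

\begin{lemma}\label{lem:jensen}
Let $d=1$, and let $\mu$ satisfy \eqref{eq:mass} and \textup{(A)}. Let $x\in[0,L]$ and $1\leq r\leq L^{0.7}$. If $|u(y)|\geq e^{-Cr^2}$ for some real $y$ with $|y-x|\leq Cr$, then $\mu$ has at most $C'r^2$ atoms in $[x-3r,x+3r]$.
\end{lemma}
\begin{proof}
These atoms are zeros of $u+h$ within distance $\varrho=(C+3)r$ of $y$. For large $L$, the closed disc of radius $2\varrho$ about $y$ lies in the domain of $h$, and $|(u+h)(y)|\geq\frac12e^{-Cr^2}$. On that disc $\log|u+h|\leq2\varrho^2+O(1)$. Now apply Jensen's formula.
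\end{proof}

A random sample always leaves holes. For large $m$, set
\begin{equation*}
R=(m/\log m)^{1/d}.
\end{equation*}

\begin{lemma}\label{lem:holes}
Suppose that $p\leq p_1$ and that $m$ is large. With probability at least $1-C/m$, a given cube of side $R$ contains a ball of radius $c/R$ with no sample point.
\end{lemma}
\begin{proof}
For small $c$, the cube contains at least $R^{2d}$ disjoint balls of radius $c/R$. Each is empty with probability at least $\exp(-Cc^dm/R^d)\geq m^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, none of them occurs with probability at most $m^{1/2}R^{-2d}\leq C/m$.
\end{proof}

\subsection{Flatness of Balanced Mixtures}

The constant $1$ is the convolution of $\varphi$ with Lebesgue measure. We first approximate it by a mixture with prescribed centres. The separation argument is the usual one for positive quadrature on scattered points, see \cite{MNW01}.

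\begin{lemma}\label{lem:quadrature}
Let $Q$ be an open cube of side $P\geq1$. Let $Y\subset Q$ be finite, with every point of $Q$ within distance $\delta\leq1$ of $Y$. Then there is a periodic measure $\lambda\geq0$ on $Y+P\Z^d$ with $\|\varphi*\lambda-1\|_\infty\leq CP^de^{-c/\delta^2}$.
\end{lemma}
\begin{proof}
Let $T$ be a real $P\Z^d$-periodic trigonometric polynomial with frequencies $|\xi|\leq\Omega$, and suppose that $T\geq0$ on $Y$. We have $T=T*\psi_\Omega$, where $\psi_\Omega=\Omega^d\psi(\Omega\,\cdot)$ and $\psi$ is a Schwartz function whose Fourier transform is $1$ on the unit ball. So the negative part of $T$ satisfies
\begin{equation*}
T_-\leq|T|*\omega,\qquad\text{where }\ \omega(x)=\sup_{|y|\leq\delta}|\psi_\Omega(x+y)-\psi_\Omega(x)|.
\end{equation*}
For $\Omega=c/\delta$ we have $\int\omega\leq C\delta\Omega\leq1/2$. Therefore $\int_QT=\int_Q|T|-2\int_QT_-\geq0$.

By Farkas' lemma, some measure $\lambda\geq0$ on $Y$ integrates all trigonometric polynomials with these frequencies exactly over $Q$. Extend it periodically. Its Fourier coefficient at $0$ is $1$, those with $0<|\xi|\leq\Omega$ vanish, and all have modulus at most $1$. Summing $e^{-|\xi|^2/2}$ over $\xi\in(2\pi/P)\Z^d$ with $|\xi|>\Omega$ gives the bound.
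\end{proof}

\begin{proposition}\label{prop:flat}
Let $r\geq2$, and let $Q$ be an open cube of side $r^3$ in which every point is within distance $1/r$ of $X\cap Q$. If $\mu$ is $e^{-r^2}$-balanced on $X$, then $|u|\leq Ce^{-cr^2}$ on the concentric cube of side $r^3/2$.
\end{proposition}
\begin{proof}
Translate the point under consideration to $0$, so that $B(0,r^3/4)\subset Q$. Take $\lambda$ from Lemma~\ref{lem:quadrature} with $Y=X\cap Q$, and put $\nu=\mu-\lambda$ and $v=\varphi*\nu$. Then $|v-u|\leq Ce^{-cr^2}$, and $|\nu|$ has bounded mass on unit balls. We absorb powers of $r$ into $e^{-cr^2}$. Set
\begin{equation*}
\theta=1-r^{-4},\quad a=\frac{1-\theta^2}{2},\quad \tau=\frac{1+\theta}{2\theta},\quad g(y)=\int e^{-\tau|y-x|^2}\,d\nu(x).
\end{equation*}
Completing the square gives, with a constant $C_\theta\asymp1$,
\begin{equation*}
\int e^{-a|y|^2-\tau|\theta y-x|^2-\tau|y-x'|^2}\,dy=C_\theta\,e^{-a|x|^2/\theta}\varphi(x-x').
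\end{equation*}
Integrating against $\nu\otimes\nu$, we obtain
\begin{equation}\label{eq:energy}
\int e^{-a|y|^2}g(\theta y)g(y)\,dy=C_\theta\int e^{-a|x|^2/\theta}\,v\,d(\mu-\lambda)\leq Ce^{-cr^2}.
\end{equation}
For the inequality, note that $v\leq Ce^{-cr^2}$ on $\supp\mu$ and $v\geq-Ce^{-cr^2}$ on $Q\cap\supp\lambda$. The complement of $Q$ contributes at most $Ce^{-cr^2}$, because $v$ is bounded and $a\asymp r^{-4}$.

Let $F(y)=e^{-a|y|^2/2}g(y)$. This function is entire, and $|F(y+iw)|\leq Ce^{-a|y|^2/2+2|w|^2}$. A contour shift gives $|\widehat F(\xi)|\leq Cr^{2d}e^{-|\xi|^2/8}$. Splitting the frequencies at $|\xi|=r$, we find
\begin{equation*}
\|\nabla F\|_2\leq r\|F\|_2+Ce^{-cr^2}.
\end{equation*}
Next let $D(y)=e^{-a|y|^2/2}\big(g(y)-g(\theta y)\big)$, and let $c_1$ be a small constant. On $B=B(0,c_1r^3)$ write $g(y)-g(\theta y)=\int_\theta^1y\cdot\nabla g(sy)\,ds$. We have $e^{-a|y|^2/2}\leq e^{-a|sy|^2/2}$ and $e^{-a|y|^2/2}\nabla g=\nabla F+ayF$. So Minkowski's inequality yields
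\begin{equation*}
\|D\|_{L^2(B)}\leq\frac{Cc_1}{r}\big(\|\nabla F\|_2+\|F\|_2\big).
\end{equation*}
Outside $B$ we use that $g$ is bounded. For $c_1$ small enough, we get $\|D\|_2\leq\frac12\|F\|_2+Ce^{-cr^2}$.

The left-hand side of \eqref{eq:energy} equals $\|F\|_2^2-\int FD$. It follows that $\|F\|_2\leq Ce^{-cr^2}$. Finally, up to a bounded factor, $v$ is the convolution of $g$ with a Gaussian of variance $1/(1+\theta)$. Hence $|v(0)|\leq C\|F\|_2$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Gauss Quadrature on a Finite Set}

In this subsection and the next, $d=1$. We need finite versions of the existence, interlacing and monotonicity properties of Gauss quadrature for Chebyshev systems. These ideas go back to Markov and Krein, see \cite{KS66}, and \cite{Pre90} for the discrete moment problem. We prove exactly the statements that we use.

Fix $Y=\{y_1<y_2<\dots\}$ finite, and a measure $\lambda$ with positive mass at every point of $Y$. We rely on Descartes' rule of signs for exponential sums \cite[Part V, Problem 77]{PS76}:
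\begin{itemize}
\item[(D)] If $\nu\neq0$ is a finitely supported signed measure, then the number of real zeros of $\varphi*\nu$, with multiplicity, is at most the number of sign changes in the masses of $\nu$.
\end{itemize}
Near $+\infty$, the function $\varphi*\nu$ has the sign of the rightmost nonzero mass.

We say that a function $w$ \emph{alternates} on $b=\{b_1<\dots<b_k\}$ if the numbers $(-1)^iw(b_i)$ are all nonnegative or all nonpositive. A nonzero real entire function with this property has at least $k-1$ real zeros with multiplicity. To see this, add a small multiple of a polynomial that makes the inequalities strict, and apply Hurwitz's theorem.

Let $\gamma\geq0$ be a measure on $Y$ and $J$ an interval. The \emph{index} $\ind_J(\gamma)$ is the largest size of a subset of $J\cap\supp\gamma$ that contains no two neighbours of $Y$. We write
\begin{equation*}
\ind(\gamma)=\ind_{\R}(\gamma),\qquad N_\gamma(x)=\ind_{(-\infty,x]}(\gamma).
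\end{equation*}
If $J$ is split into two intervals $J'$ and $J''$, then $\ind_J\leq\ind_{J'}+\ind_{J''}\leq\ind_J+1$.

Let $a_1$ be the first $i$ with $y_i\in\supp\gamma$, and let $a_{j+1}$ be the first such $i\geq a_j+2$. We call the $a_j$ the \emph{nodes} of $\gamma$. The pairs $\{y_{a_j},y_{a_j+1}\}$ cover $\supp\gamma$ (the last pair may be a single point). Hence there are $\ind(\gamma)$ nodes, and $N_\gamma(x)=\#\{j:y_{a_j}\leq x\}$. For any measure $\gamma'\geq0$ on $Y$, a sequence of points along which $\gamma-\gamma'$ strictly alternates in sign has at most $\ind(\gamma)$ positive terms. If it has exactly that many, the $j$-th one lies in the $j$-th pair.

\begin{lemma}\label{lem:gauss}
Let $b\subset\R$ have $2K<|Y|$ points. There is a unique measure $\gamma_b\geq0$ on $Y$ of index at most $K$ such that $\varphi*\gamma_b=\varphi*\lambda$ on $b$. Its index equals $K$. The function $\varphi*(\gamma_b-\lambda)$ has simple zeros at $b$, has no other real zeros, and is negative near $+\infty$.
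\end{lemma}
\begin{proof}
Fix $b_0$ to the right of $b$. Minimize $(\varphi*\gamma)(b_0)$ over all $\gamma\geq0$ on $Y$ that satisfy the $2K$ equations. This linear program is feasible and bounded. By duality, an optimal $\gamma$ is supported on the zeros of a function
\begin{equation*}
P(y)=\varphi(y-b_0)-\sum_{k=1}^{2K}c_k\varphi(y-b_k)
\end{equation*}
that is nonnegative on $Y$. Suppose that $\ind(\gamma)>K$. Take $K+1$ non-neighbouring atoms, $K$ points of $Y$ separating them, and one point far to the right. Then $P$ alternates on these $2K+2$ points, which contradicts (D).

The difference of two distinct solutions would have at most $2K-1$ sign changes, so (D) also gives uniqueness. Finally, $\gamma_b\neq\lambda$ because $2K<|Y|$. By (D), $\gamma_b-\lambda$ has at least $2K$ sign changes. Its sign pattern must therefore be $-+-\dots+-$ with exactly $K$ plus signs. This gives the remaining claims.
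\end{proof}

We abbreviate $N_b=N_{\gamma_b}$.

\begin{lemma}\label{lem:interlace}
Let $|b|=2K<|Y|$. Let $\gamma\geq0$ be a measure on $Y$ such that $\varphi*(\gamma-\lambda)$ alternates on $b$. Then, for all intervals $J$ and all $x\in\R$,
\begin{equation*}
\ind_J(\gamma_b)\leq\ind_J(\gamma)+1,\qquad N_\gamma(x)\leq N_b(x)+\ind(\gamma)-K+2.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $K\geq1$ and $\gamma\neq\gamma_b$. The function $\varphi*(\gamma_b-\gamma)$ alternates on $b$, so $\gamma_b-\gamma$ has at least $2K-1$ sign changes. Hence there are subscripts $i_1<l_1<i_2<\dots<l_{K-1}<i_K$ with $y_{l_j}\in\supp\gamma$ and $i_j\in\{a_j,a_j+1\}$, where the $a_j$ are the nodes of $\gamma_b$. In particular, $a_j+1\leq l_j\leq a_{j+1}$.

If $J$ meets $t$ of the pairs of $\gamma_b$, it therefore contains at least $t-1$ of the points $y_{l_j}$. No two of these are neighbours, which proves the first inequality. For the second, take $J=(x,\infty)$ and use $N_\gamma(x)+\ind_J(\gamma)\leq\ind(\gamma)+1$ and $N_b(x)+\ind_J(\gamma_b)\geq K$.
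\end{proof}

\begin{lemma}\label{lem:monotone}
If $|b|=|b'|=2K<|Y|$ and $b_k\leq b_k'$ for all $k$, then $N_{b'}\leq N_b$.
\end{lemma}
\begin{proof}
Move the points one at a time, starting with the largest. It then suffices to treat the case in which only the $k$-th points differ, with $b_k<b'_k<b_{k+1}$ and $b_{2K+1}=\infty$.

Let $w=\varphi*(\gamma_b-\gamma_{b'})$. By Lemma~\ref{lem:gauss}, the value $w(b_k')=\big(\varphi*(\gamma_b-\lambda)\big)(b_k')$ has sign $(-1)^{k+1}$. Also, $w$ vanishes at the $2K-1$ common points, while $\gamma_b-\gamma_{b'}$ has at most $2K-1$ sign changes. So these zeros are simple and there are no others. Exactly $2K-k$ of them lie to the right of $b_k'$, and hence $w<0$ near $+\infty$.

Thus $\gamma_b-\gamma_{b'}$ has signs $+-\dots+-$ along some subscripts $i_1<l_1<\dots<i_K<l_K$. The nodes $a_j$ of $\gamma_b$ and $a_j'$ of $\gamma_{b'}$ then satisfy $a_j\leq i_j\leq l_j-1\leq a_j'$.
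\end{proof}

\subsection{A Sparse Balanced Measure}

Let $X$ be a finite subset of an interval of length $L$. Its \emph{gaps} are the components of its complement in that interval. We call $X$ \emph{$\delta$-regular} if, for every interval $I$,
\begin{equation}\label{eq:regular}
\sum_{\text{gaps }g\text{ meeting }I}|g|^2\leq\delta^2+\frac{\delta|I|}{\log L}.
\end{equation}
In particular, every gap has length at most $\delta$. In this subsection we translate the interval to $[L,2L]$.

We construct a comparison measure, supported on pairs of neighbouring points, whose smoothed version oscillates well ahead of its atoms.

\begin{lemma}\label{lem:barrier}
There is a constant $\kappa_0>0$ with the following property. Let $X\subset[L,2L]$ be $\delta$-regular, with $\kappa=\delta L^{1/3}\leq\kappa_0$. Then there are finite sets $Y=-Y$ and $b^*=-b^*\subset[-3L,3L]\setminus\{0\}$, and a measure $\chi\geq0$ on $Y$, such that:
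\begin{enumerate}
\item[\textup{(i)}] $Y\cap[L,2L]=X$, and each point of $(-5L,5L)$ is within $2\delta$ of $Y\cap(-5L,5L)$;
\item[\textup{(ii)}] $\varphi*\chi-1$ alternates on $b^*$ and has modulus at least $\exp(-900L^{2/3})$ there;
\item[\textup{(iii)}] $|b^*\cap(0,x]|\geq2\ind_{[0,x]}(\chi)+13$ for all $x\in[L,2L]$;
\item[\textup{(iv)}] $|b^*|\leq CL^{4/3}$ and $|b^*|<|Y|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y_0$ consist of $X$, $-X$, and a symmetric grid in the part of $(-5L,5L)$ outside $\pm[L,2L]$. We take the grid so fine that $|Y_0|>L^2$, that all gaps of $Y_0$ are at most $2\delta$, and that $Y_0$ satisfies \eqref{eq:regular} up to an absolute constant factor. Put $\xi_0=L^{1/3}$ and $M=\lceil20L^{4/3}\rceil$, and define
\begin{equation*}
\Theta(x)=2M\arctan\frac xL,\qquad\Phi_0(z)=i\left(\frac{L+iz}{L-iz}\right)^M=ie^{i\Theta(z)}.
\end{equation*}
On $[-5L,5L]$ we have $\xi_0\leq\Theta'\leq41\xi_0$. Consider those intervals
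\begin{equation*}
I_j=\{x:|\Theta(x)+\pi/2-2\pi j|\leq1\},\qquad j\in\Z,
\end{equation*}
that are nonempty and lie in $[-4L,4L]$. They have length $\asymp1/\xi_0$ and are at least $c/\xi_0$ apart. Let $\delta_j$ be the length of the longest gap of $Y_0$ inside $I_j$. Then
\begin{equation}\label{eq:gap_sum}
\sum_j\frac{(\xi_0\delta_j)^2}{1+\xi_0\dist(x,I_j)}\leq C\kappa\qquad\text{for all }x\in\R.
\end{equation}
Indeed, by \eqref{eq:regular}, the terms with denominator in $[2^l,2^{l+1})$ contribute at most $C(2^{-l}\kappa^2+\kappa/\log L)$. Only $O(\log L)$ values of $l$ occur.

\emph{Step 1: placing the atoms.} We modify $\Phi_0$ so that the solutions of $\Phi_0=1$ split into pairs of neighbours of $Y_0$. For $\Im\zeta>0$ and real $x\neq\Re\zeta$, we have
\begin{equation*}
\frac{x-\zeta}{x-\bar\zeta}=e^{i\omega_\zeta(x)},\qquad\omega_\zeta(x)=2\arctan\frac{\Im\zeta}{\Re\zeta-x}.
\end{equation*}
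Let $\mathcal K$ be the compact convex set of all families $(\beta_j)$ of nondecreasing, $\xi_0$-Lipschitz functions $\beta_j:Y_0\cap I_j\to[-\frac12,\frac12]$. For such a family, the function
\begin{equation*}
\vartheta_j=\Theta+\pi/2-2\pi j+\beta_j
\end{equation*}
is strictly increasing on $Y_0\cap I_j$. For small $\kappa$, it is negative at the first point and positive at the last.

If $\vartheta_j$ vanishes at a point, call $j$ \emph{inactive}. Otherwise $j$ is \emph{active}, and $\vartheta_j(y)<0<\vartheta_j(y')$ for two neighbours $y<y'$. In that case, let $\zeta_j$ be the apex of the triangle in the upper half-plane with base $[y,y']$ and base angles $-\vartheta_j(y)/2$ and $\vartheta_j(y')/2$. The two angles sum to at most $21\xi_0\delta_j$. Hence
\begin{equation}\label{eq:apex}
\omega_{\zeta_j}=-\vartheta_j\ \text{ at }y\text{ and }y',\qquad\Im\zeta_j\leq C\xi_0\delta_j^2.
\end{equation}

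Map $(\beta_j)$ to the family $\big(\sum_{k\neq j}\omega_{\zeta_k}\big)_j$, where the sums run over active $k$. By \eqref{eq:gap_sum} and \eqref{eq:apex}, the $j$-th sum is bounded by $C\kappa$ on $I_j$, and its derivative there lies in $[0,C\kappa\xi_0]$. So $\mathcal K$ is mapped into itself. The map is continuous: the neighbours $y,y'$ can change only when $j$ passes through an inactive state, and near such a state one base angle, and hence $\Im\zeta_j$, tends to zero. Brouwer's theorem gives a fixed point. For this fixed point put
\begin{equation*}
\Phi=\Phi_0B,\qquad B(z)=\prod_{j\text{ active}}\frac{z-\zeta_j}{z-\bar\zeta_j}.
\end{equation*}

On $\R$, the function $\Phi$ has the continuous, strictly increasing argument
\begin{equation*}
\Theta(x)+\frac\pi2+\sum_{k\text{ active}}\big(\omega_{\zeta_k}(x)+2\pi\mathbf 1_{x>\Re\zeta_k}\big).
\end{equation*}
Let $n_j$ be the number of active $k<j$. For active $j$, the argument equals $2\pi(j+n_j)$ at $y$ and $2\pi(j+n_j+1)$ at $y'$. For inactive $j$, it equals $2\pi(j+n_j)$ at the zero of $\vartheta_j$. These values are consecutive multiples of $2\pi$. So the listed points include all solutions of $\Phi=1$ in $[-3L,3L]$.

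The rational function $G=(1+\Phi)/(1-\Phi)$ has positive real part in the upper half-plane and is purely imaginary on $\R$ away from its poles. It is finite at infinity, since $\Phi(\infty)=\pm i$. Hence $\Re G$ is the Poisson integral of a finite measure $\chi\geq0$ supported on $\{\Phi=1\}$, the Clark measure of $\Phi$ \cite{Cla72}. Set $Y=Y_0\cup\supp\chi\cup(-\supp\chi)$. This set agrees with $Y_0$ on $[-3L,3L]$, so (i) holds. Each $I_j$ meeting $[0,2L]$ contributes at most one to the index of $\chi$. Therefore
\begin{equation}\label{eq:barrier_index}
\ind_{[0,x]}(\chi)\leq\frac{\Theta(x)}{2\pi}+2\qquad(0\leq x\leq2L).
\end{equation}

\emph{Step 2: smoothing.} Fix $|x|\leq3L$, and put $\xi=\Theta'(x)$ and $z=x+t+i\xi$. We have $(\varphi*\chi)(x)=\lim_{y\downarrow0}\Re\int\varphi(t)G(x+t+iy)\,dt$. Shifting the contour gives
\begin{equation}\label{eq:contour}
(\varphi*\chi)(x)-1=2e^{-\xi^2/2}\,\Re\int_\R\varphi(t)\,\frac{e^{\xi^2-i\xi t}\,\Phi_0(z)B(z)}{1-\Phi(z)}\,dt.
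\end{equation}
By \eqref{eq:gap_sum} and \eqref{eq:apex}, $\sum_j\Im\zeta_j/|z-\bar\zeta_j|\leq C\kappa$. Hence $|B(z)-1|\leq C\kappa$.

In the strip $|\Im z|\leq L/2$ we have $\Theta''=O(L^{-2/3})$ and $\Theta'''=O(L^{-5/3})$. For $|t|\leq\log L$, Taylor's formula therefore gives, uniformly as $L\to\infty$,
\begin{equation*}
e^{\xi^2-i\xi t}\Phi_0(z)=ie^{i\Psi(x)}+o(1),\qquad\text{where }\ \Psi=\Theta-\tfrac12(\Theta')^2\Theta''.
\end{equation*}
For the other values of $t$ we use the formula
\begin{equation*}
\log|\Phi_0(s+i\xi)|=\frac M2\log\frac{s^2+(L-\xi)^2}{s^2+(L+\xi)^2}.
\end{equation*}
Its derivative in $s$ is $O(M\xi/L^2)=o(1)$, so $|\Phi(z)|\leq Ce^{-\xi^2+|t|}$. Thus $\Phi(z)=o(1)$ for $|t|\leq\xi^2/2$. The same formula gives $|1-\Phi(z)|^{-1}\leq C(L^2+t^2)$ for all $t$. Consequently, the range $|t|>\log L$ contributes $o(1)$ to the integral in \eqref{eq:contour}. For small $\kappa_0$ we conclude that
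\begin{equation}\label{eq:wave}
(\varphi*\chi)(x)-1=2e^{-\xi^2/2}\big(-\sin\Psi(x)+E(x)\big),\qquad|E(x)|\leq\tfrac12.
\end{equation}

\emph{Step 3: counting.} On $[-3L,3L]$ the function $\Psi$ is odd, and $\Psi'=\Theta'+O(1/L)>0$. Let $b^*$ be the set of points of this interval at which $\Psi\in\pi/2+\pi\Z$. Then (iv) holds, and \eqref{eq:wave} gives (ii). For $x\in[L,2L]$,
\begin{equation*}
\Psi(x)-\Theta(x)=\frac{8M^3L^3x}{(L^2+x^2)^4}\geq\frac{16M^3}{625L^4}\geq200.
\end{equation*}
Hence $|b^*\cap(0,x]|\geq\Theta(x)/\pi+60$, and (iii) follows from \eqref{eq:barrier_index}.
\end{proof}

The exponent $4/3$ comes from the last display: the phase advances by an amount of order $M^3/L^4$, which must exceed a constant.

\begin{proposition}\label{prop:sparse}
There is a constant $\kappa_1>0$ such that, if $X$ is $\delta$-regular and $L^{-3/4}\leq\delta\leq\kappa_1L^{-1/3}$, then some $e^{-c/\delta^2}$-balanced measure $\tilde\mu$ on $X$ has at most $CL^{4/3}$ atoms.
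\end{proposition}
\begin{proof}
Take $Y$, $b^*$ and $\chi$ from Lemma~\ref{lem:barrier}. Apply Lemma~\ref{lem:quadrature} on $(-5L,5L)$. Restrict the resulting measure to that interval, symmetrize it, and add a tiny equal mass at each point of $Y$. This gives a symmetric measure $\lambda$ with support $Y$ such that
\begin{equation*}
|\varphi*\lambda-1|\leq e^{-c/\delta^2}\qquad\text{on }[-3L,3L].
\end{equation*}
For small $\kappa_1$, property (ii) shows that $\varphi*(\chi-\lambda)$ alternates on $b^*$.

For a finite set $b$, write $Z_b(x)=|b\cap(-\infty,x]|$. Let $|b^*|=2K^*$. By uniqueness, $\gamma_{b^*}$ is symmetric, so its index on $(-\infty,0)$ is at most $(K^*+1)/2$. Lemma~\ref{lem:interlace} and property (iii) give
\begin{equation}\label{eq:super}
2N_{b^*}(x)\leq K^*+2\ind_{[0,x]}(\chi)+3\leq Z_{b^*}(x)-10\qquad(L\leq x\leq2L).
\end{equation}

Let $\tilde\mu$ minimize $\int\varphi*(\gamma-2\lambda)\,d\gamma$ over measures $\gamma\geq0$ on $X$. Then $v=\varphi*(\tilde\mu-\lambda)$ is nonnegative on $X$ and vanishes on $\supp\tilde\mu$. In particular, $\tilde\mu$ is $e^{-c/\delta^2}$-balanced. Let $a_1,\dots,a_{K+1}$ be its nodes, and put
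\begin{equation*}
b=\{y_{a_j},\,y_{a_j+1}:1\leq j\leq K\}.
\end{equation*}
By (i), $b\subset X$. So $v$ alternates on $b$. Moreover, $Z_b\leq2N_{\tilde\mu}$.

Let $s\geq0$ be the least integer with $Z_b\leq Z_{b^*}+2s$ on $\R$. Then $s\leq K$. Suppose that $s\geq1$. Let $b'$ be $b$ without its first $2s$ points. Then $Z_{b'}\leq Z_{b^*}$. So the set $b''$ of the first $|b'|$ points of $b^*$ exists and satisfies $b''_k\leq b'_k$ for all $k$. We obtain
\begin{equation*}
N_{\tilde\mu}\leq N_{b'}+s+3\leq N_{b''}+s+3\leq N_{b^*}+s+4.
\end{equation*}
The first step is Lemma~\ref{lem:interlace} for $b'$ and $\tilde\mu$. The second is Lemma~\ref{lem:monotone}. The third is Lemma~\ref{lem:interlace} for $b''$ and $\gamma_{b^*}$.

Together with \eqref{eq:super}, this yields $Z_b\leq Z_{b^*}+2(s-1)$ on $[L,2L]$. The inequality extends to $\R$, because $Z_b$ vanishes to the left of this interval and is constant to its right. This contradicts the choice of $s$. Hence $s=0$, and $\tilde\mu$ has at most $2K+2\leq|b^*|+2\leq CL^{4/3}$ atoms.
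\end{proof}

Random samples are regular at the scale of their largest gap.

\begin{lemma}\label{lem:regular}
Let $p$ be nearly uniform on $[0,1]$, and let $m\geq L^{1/3}$. There is a constant $C_1\geq1$ such that the rescaled sample is $(C_1/R)$-regular with probability at least $1-C/n$.
\end{lemma}
\begin{proof}
Apply the distribution function to the sample. The resulting spacings can be represented as $E_i/\sum_jE_j$, with $E_0,\dots,E_n$ independent standard exponential variables. Put $t=2\log n$. With probability $1-O(1/n)$, we have $\sum_jE_j\asymp n$ and $\max_iE_i\leq t$. On this event the $i$-th gap has length $\asymp E_i/m$. Now
\begin{equation*}
\E e^{-E_i}=\tfrac12,\qquad\E\exp\left(\frac{E_i^2\mathbf 1_{E_i\leq t}}{2t}\right)\leq1+\frac{\E[E_i^2e^{E_i/2}]}{2t}=1+\frac8t.
\end{equation*}
By Markov's inequality and a union bound, with probability $1-O(1/n)$ every block of $k$ consecutive variables satisfies
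\begin{equation*}
\sum E_i\geq k\log2-3\log n,\qquad\sum E_i^2\leq16k+12\log^2n.
\end{equation*}
If $k$ gaps meet $I$, then at least $k-2$ of them lie in $I$. So $k\leq C(m|I|+\log n)$, and the sum in \eqref{eq:regular} is at most $C(|I|/m+m^{-2}\log^2n)$. It remains to note that $\log L\leq3\log m$ and $\log n\leq4\log m$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:line} and \ref{thm:space}}

The ingredients fit together as follows.
\begin{enumerate}
\item Where the sample is dense, $u$ is tiny, so the support of $\mu$ has no large holes. This gives the lower bound.
\item The holes of the sample itself keep $u$ from being too small. This gives the upper bounds involving $n/\log m$.
\item For larger samples, $u$ is extremely close to the function $\varphi*\tilde\mu-1$ of Proposition~\ref{prop:sparse}. The holes of $\tilde\mu$ then play the same role.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
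We begin with \eqref{eq:lower}. Fix $x\in[L/4,3L/4]^d$, and let $m_0$ be a large constant.

Suppose that $m\geq m_0$. Put $r=\min\{c_1R,(L/2)^{1/3}\}$ with a small constant $c_1$. Divide the cube of side $r^3$ centred at $x$ into at most $Cr^{4d}$ cells of diameter at most $1/r$ and volume at least $cr^{-d}$. The probability that some cell is empty is at most $Cr^{4d}\exp(-cmr^{-d})$. This is at most $1/2$ if $c_1$ is small and $m_0$ is large. If no cell is empty, Proposition~\ref{prop:flat} gives $|u|\leq Ce^{-cr^2}$ on $B(x,r^3/4)$. Lemma~\ref{lem:ripple}, applied with a small multiple of $r$, then shows that $\mu$ has an atom within distance $C/r$ of $x$. Integrating over $x$, we get $\E S_n\geq c(Lr)^d\geq c\Lambda_d(n,\sigma)$.

Suppose that $m<m_0$. With probability at least $cm$, the ball $B(x,1)$ contains a sample point. At that point $\varphi*\mu\geq1/2$, so by \eqref{eq:mass} there is an atom within distance $C$ of $x$. Integrating again gives $\E S_n\geq cmL^d=cn$. This proves \eqref{eq:lower}.

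For \eqref{eq:upper_d} we may assume that $m$ is large. By Proposition~\ref{prop:loo}, it suffices to show that $\Err_n\leq C(\log\log m)^{d+1}/\log m$. We use two standard results.
\begin{itemize}
\item \emph{Cartan's estimate} \cite[Lecture 11]{Lev96}. Let $w$ be holomorphic on $|z|\leq2e\varrho$, with $w(0)\ne0$ and $|w|\leq e^H|w(0)|$, and let $0<\eta<1$. Then $|w|\geq(\eta/2)^{CH}|w(0)|$ on $|z|\leq\varrho$, outside discs whose radii sum to at most $\eta\varrho$.
\item \emph{The $\eps$-net theorem} \cite{BEHW89}. Consider a class of VC dimension at most $V$ and $N\geq V$ independent samples. With probability at least $1-e^{-V}$, every member of the class that contains no sample has probability at most $C(V/N)\log(eN/V)$.
\end{itemize}

Tile $[0,L]^d$ by cubes of side between $R$ and $2R$, and fix one of them, $Q$. By Lemmas~\ref{lem:holes} and~\ref{lem:ripple}, with probability $1-O(1/m)$ there is a point $y$ with $|u(y)|\geq e^{-CR^2}$ and $Q\subset B(y,CR)$. Apply Cartan's estimate on each line through $y$, with $H=CR^2$ and $\eta=1/\log m$. In polar coordinates, this shows that $|u|>e^{-sR^2}$ outside a fraction $C/\log m$ of $Q$, where $s=C\log\log m$.

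By \eqref{eq:mass} and Cauchy's estimates, the Taylor polynomial $T$ of $u$ at $y$ of degree $\lceil CsR^2\rceil$ satisfies $|u-T|\leq\frac12e^{-sR^2}$ on $Q$. Thus, within $Q$,
\begin{equation*}
\{u<0\}\subset\{|u|\leq e^{-sR^2}\}\cup\{T<-\tfrac12e^{-sR^2}\}.
\end{equation*}
The last set contains no sample point. It belongs to a class of VC dimension at most $V=\lceil C(sR^2)^d\rceil$. With probability $1-O(1/m)$, the cube $Q$ contains $N\geq cmR^d$ samples, so that $V/N\leq Cs^d/\log m$. By the $\eps$-net theorem, the false-alarm probability given $X_{n+1}\in Q$ is at most $Cs^{d+1}/\log m$. Averaging over $Q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Only the upper bound remains. Since $S_n\leq n$, we may assume that $m$ is large. Call a sample point $x$ \emph{crowded} if $[x,x+R]$ contains no empty ball as in Lemma~\ref{lem:holes}. Conditioning on each point in turn, we see that the expected number of crowded points is at most $Cn/m=CL$. By Lemmas~\ref{lem:ripple} and~\ref{lem:jensen},
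\begin{equation}\label{eq:uncrowded}
\big|\supp\mu\cap[x-3R,x+3R]\big|\leq CR^2\quad\text{if $x$ is not crowded and }R\leq L^{0.7}.
\end{equation}

First suppose that $R\leq C_0L^{1/3}$, where $C_0=\max\{1,C_1/\kappa_1\}$. Cover $[0,L]$ by $O(L/R)$ intervals of length $R$. Then \eqref{eq:uncrowded} gives $\E S_n\leq CLR\leq C\Lambda_1(n,\sigma)$.

Now suppose that $R>C_0L^{1/3}$, and put $\delta=\max\{C_1/R,L^{-3/4}\}$. By Lemma~\ref{lem:regular}, samples that are not $\delta$-regular contribute $O(1)$ to $\E S_n$. For a $\delta$-regular sample, take $\tilde\mu$ from Proposition~\ref{prop:sparse} and put $\tilde u=\varphi*\tilde\mu-1$. Both $\mu$ and $\tilde\mu$ are $e^{-c/\delta^2}$-balanced and have mass $O(L)$. Hence
\begin{equation*}
\int\varphi*(\mu-\tilde\mu)\,d(\mu-\tilde\mu)=\int(u-\tilde u)\,d\mu+\int(\tilde u-u)\,d\tilde\mu\leq CLe^{-c/\delta^2}.
\end{equation*}
The left-hand side is the squared norm of $u-\tilde u$ in the reproducing kernel Hilbert space of $\varphi$. After decreasing $c$, we obtain
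\begin{equation}\label{eq:close}
\|u-\tilde u\|_\infty\leq e^{-c/\delta^2}.
\end{equation}

For $x\in\supp\mu$, let $r(x)$ be the least integer $r\geq1$ such that $\tilde\mu$ has fewer than $r^2$ atoms in $[x-r,x+r]$. Then $r(x)\leq CL^{2/3}$. Let $c_2$ be a small constant, and put $\varrho(x)=\min\{r(x),\lfloor c_2/\delta\rfloor\}$. By minimality, $\tilde\mu$ has at least $(\varrho(x)-1)^2$ atoms in $J_x=[x-\varrho(x),x+\varrho(x)]$. We claim that, if $x$ is not crowded, then
\begin{equation}\label{eq:local}
\big|\supp\mu\cap[x-3\varrho(x),x+3\varrho(x)]\big|\leq C\varrho(x)^2.
\end{equation}

If $\varrho(x)=r(x)=r$, then $J_x$ contains an open interval of length $2/r$ without atoms of $\tilde\mu$. Lemma~\ref{lem:ripple} gives a point within distance $Cr$ of $x$ at which $|\tilde u|\geq e^{-Cr^2}$. For small $c_2$, the bound \eqref{eq:close} shows that $|u|\geq\frac12e^{-Cr^2}$ there. Lemma~\ref{lem:jensen} then yields \eqref{eq:local}, whether or not $x$ is crowded.

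If $\varrho(x)<r(x)$, then $1/\delta\leq CL^{2/3}$. So $\delta=C_1/R$, and $cR\leq\varrho(x)\leq R\leq L^{0.7}$. Now \eqref{eq:local} follows from \eqref{eq:uncrowded}.

By the Vitali covering lemma, there are disjoint intervals $J_x$, centred at uncrowded support vectors, whose triples cover all uncrowded support vectors. There are $O(L)$ of these intervals. By \eqref{eq:local}, the number of uncrowded support vectors is at most
\begin{equation*}
C\sum_x\varrho(x)^2\leq C\sum_x\big((\varrho(x)-1)^2+1\big)\leq C\big(|\supp\tilde\mu|+L\big)\leq CL^{4/3}.
\end{equation*}
Adding the crowded points gives $\E S_n\leq CL^{4/3}\leq C\Lambda_1(n,\sigma)$.
\end{proof}

\subsection{Binary Classification and Grids}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Suppose that both classes occur, which happens with probability at least $c$. After rescaling, the solution is $f=\varphi*\mu_+-\varphi*\mu_-+t$. By the optimality conditions, the measures $\mu_\pm\geq0$ live on $X_\pm$ and have the same mass $w>0$, and $f=\pm1$ on $\supp\mu_\pm$.

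Some set of diameter one carries $\mu_+$-mass at least $cwL^{-d}$, and the two cubes are at distance at least $cL$. Evaluating $f$ at an atom in that set gives
\begin{equation*}
1-t\geq cwL^{-d}-we^{-cL^2}\geq c'wL^{-d}.
\end{equation*}
Put $\mu=\mu_+/(1-t)$ and $h=-\varphi*\mu_-/(1-t)$, so that $u+h=(f-1)/(1-t)$. On the complex $L^{3/4}$-neighbourhood of the positive cube we have $|h|\leq CL^de^{-cL^2}\leq\eps_L$. Hence $\mu$ is $\eps_L$-balanced on $X_+$, and it satisfies (A) if $d=1$. The negative class is symmetric.

Now condition on the class sizes $n_\pm$ and apply the preceding proofs to each class. The claim follows because $\Lambda_d(n_+,\sigma)+\Lambda_d(n_-,\sigma)\asymp\Lambda_d(n,\sigma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
If $\mu$ is $0$-balanced on $X$, then $\mu^{\otimes d}$ is $0$-balanced on $X^d$. So $S(X^d)=S(X)^d$, and we may take $d=1$. The rescaled gaps are at most $1/L$. The proof of \eqref{eq:lower} therefore applies deterministically with $r=(L/2)^{1/3}$, and gives $S(X)\geq cL^{4/3}$.

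The set $X$ is also $\delta$-regular for $\delta=L^{-3/4}$. For this $\delta$ we have $\varrho(x)=r(x)$ at every support vector, so \eqref{eq:local} holds without exception. The covering argument gives $S(X)\leq CL^{4/3}$.
\end{proof}

\section{Conclusion}

We determined the order of the expected number of support vectors of hard-margin Gaussian SVMs on nearly uniform one-dimensional data, for every sample size. The count is first limited by the largest holes in the sample, which leave a fraction of order $1/\log(2+n\sigma)$ of the points as support vectors. It then saturates at order $\sigma^{-4/3}$. In every dimension, large samples produce polynomially more support vectors than the covering number $\sigma^{-d}$, and the false-alarm probability of the one-class machine is correspondingly large.

Two questions remain. The first is whether random samples from a cube in dimension $d\geq2$ saturate at order $\sigma^{-4d/3}$, as grids do. Our comparison argument uses the order of the real line and does not answer this. The second is to find the leading constants, in particular near the crossover $n\asymp\sigma^{-4/3}\log(1/\sigma)$.

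\end{document}
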